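# The Set Computed by Strictly Dissipative Grid Solvers for Discounted Reach-Avoid Games: A Two-Phase Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted reach-avoid (RA) value function of Li, Gong and Herbert represents the infinite-horizon RA set by its sign. It can vanish on open sets, so convergence of a numerical scheme does not determine which states the scheme certifies. We determine them for strictly dissipative monotone schemes on a periodic grid of mesh $h$. Suppose the discount factor $\gamma$ is bounded below and $\gamma h\to\kappa<\infty$. We prove that the limiting sign is decided by a competition between two fronts, which grow from the target and from the obstacle under two exponential Hamiltonians and block each other. For all but countably many values of a robustness margin, ties form a null set and the certified set converges in measure to the territory of the target. This territory need not be the RA set, even for fixed $\gamma$. If $\gamma h\to0$, the threshold $-\exp(-\sqrt{\gamma/h})$ recovers the RA set, again for all but countably many margins. If $\kappa>0$, there are problems for which no threshold does.

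## I. INTRODUCTION

In a reach-avoid (RA) game, a controller tries to bring the state to a target without violating a constraint, and a disturbance opposes it. Hamilton-Jacobi (HJ) reachability encodes the winning states in the sign of a value function, which is then computed on a grid [2], [3].

Li, Gong and Herbert [1] extended this method to the infinite horizon by discounting. Their value function $V_\gamma$ is the fixed point of a contraction, and $\{V_\gamma<0\}$ is the same for every $\gamma>0$. Their experiments show that the computed set does depend on $\gamma$. They report "boundary blow-up" and "false convergence" for large $\gamma$, and leave the numerical analysis open.

Classical theory shows that monotone schemes converge uniformly [4], [5]. This is not enough here. The value is zero wherever neither player can force the game to end, and these states can fill an open set. When $\gamma$ is large, the value is exponentially small on the winning states as well. Related work treats set-valued schemes [6], discounted safety values [7], [8], and the meaning of the exact level sets [9]. To our knowledge, none of it identifies the limit of the numerical sign.

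That limit is a question of large deviations. Without players, the grid equation is linear away from its obstacles, and the contributions of target and constraint can be estimated separately by Freidlin–Wentzell theory [10]. Its PDE form [11], [12] takes the logarithm of a positive solution. Joint limits of discount and viscosity have recently been studied for mechanical Hamiltonians [13]. In a game, however, the solution changes sign and superposition fails. The controller seeks the rare event where the value is negative and resists it where the value is positive. The limiting Hamiltonian thus depends on the unknown sign, which leads to a free boundary problem.

Our main contributions, for strictly dissipative schemes on a periodic grid with $\gamma\ge\gamma_0>0$ and $\gamma h\to\kappa<\infty$, are:

1. We define two open territories by first-order HJ inequalities and prove that they give the limiting sign (Theorem 1). No convexity or controllability is assumed of the game.
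2. We prove that each state is a tie for at most one value of a robustness margin. Hence the certified set converges in measure for all but countably many margins (Theorem 2, Corollary 1).
3. We recover the RA set by thresholding whenever $\gamma h\to0$, for all but countably many margins (Theorem 3). This can fail for every threshold when $\kappa>0$ (Proposition 4).
4. We compute the limit in closed form in two examples. We also show that no consistent monotone scheme with a fixed finite stencil avoids false certificates in the plane (Proposition 5).

The picture of competing fronts comes from crystal-growth Voronoi diagrams [14] and the two-type Richardson model [15], where monotonicity also leaves countably many exceptional parameters. Our proofs borrow the logarithmic transform [11], a quartic penalization [19], and the translation of subsolutions [20].

Section II sets up the problem. Section III proves the limit theorem, Section IV relates it to the RA set, and Section V gives examples.

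## II. BACKGROUND

### A. Dynamic System and Value Function

The state lies in a flat torus $X=\mathbb R^n/P\mathbb Z^n$, with distance $|x-y|$. A problem with a bounded constraint set can be placed inside one period. The dynamics are $\dot x=f(x,u,d)$, with $u\in\mathcal U$ and $d\in\mathcal D$ in compact convex sets. The map $f$ is continuous and $L_f$-Lipschitz in $x$, and satisfies Isaacs' condition
$$H(x,p):=\min_u\max_d\,p\cdot f=\max_d\min_u\,p\cdot f .$$

The target and constraint sets are $\mathcal T=\{\ell<0\}$ and $\mathcal C=\{c<0\}$, where $\ell,c$ are Lipschitz and $|\ell|,|c|\le M$. The value function of [1] is
$$V_\gamma(x)=\sup_\lambda\inf_{\mathrm u}\inf_{t\ge0}\max\Big\{e^{-\gamma t}\ell(\xi(t)),\ \max_{s\le t}e^{-\gamma s}c(\xi(s))\Big\},$$
where $\lambda$ ranges over non-anticipative disturbance strategies. Replacing $\ell$ by $\max\{\ell,c\}$ changes neither $V_\gamma$ nor the equations below, so we assume $c\le\ell$.

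By [1], $V_\gamma$ satisfies the dynamic programming principle (DPP). For $\gamma>L_f$ it is Lipschitz and is the unique viscosity solution of
$$0=\max\{\min\{H(x,DV)-\gamma V,\ \ell-V\},\ c-V\}.\tag{1}$$
We write $\mathcal{RA}=\{V_\gamma<0\}$. These are the states from which the controller wins with a time bound and a clearance that are uniform in $\lambda$; see [9] on the role of uniformity. The set does not depend on $\gamma$.

### B. The Grid Solver

Let $P/h$ be an integer, and let $J\subset\mathbb Z^n\setminus\{0\}$ be a finite stencil containing every $\pm\mathbf e_i$. Take continuous rates $q_j(x,u,d)\ge0$, uniformly Lipschitz in $x$, with $\sum_jq_j\,j=f$ and $\sum_jq_j\le\bar q$. Following [16], set
$$H_h[v](x)=\frac1h\min_u\max_d\sum_{j\in J}q_j(x,u,d)\big(v(x+hj)-v(x)\big).$$

**Assumption 1** (Strict dissipation). $q_{\pm\mathbf e_i}\ge q_0>0$ for all $i$.

The Lax–Friedrichs scheme has $q_{\pm\mathbf e_i}=(\alpha_i\pm f_i)/2$. It satisfies Assumption 1 when $\alpha_i>\sup|f_i|$.

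For $\Delta t=h/(\bar q+h\gamma)$, the backup
$$B[v]=\max\{c,\min\{\ell,\ v+\Delta t\,(H_h[v]-\gamma v)\}\}\tag{2}$$
is monotone and contracts by the factor $1-\gamma\Delta t$. Let $v_h$ be its fixed point on the nodes $h\mathbb Z^n$, extended as a constant to the cell centered at each node. It solves (1) with $H_h$ in place of $H$. For fixed $\gamma$, $v_h\to V_\gamma$ uniformly [5].

We treat the two signs symmetrically. For $\sigma\in\{+,-\}$, let $\bar\sigma$ be the opposite sign. Put
$$g_+=c,\qquad g_-=-\ell,\qquad G_\sigma=\{g_\sigma>0\},\qquad\Gamma_\sigma=\{g_\sigma\ge0\},$$
and $\mathcal L_\sigma z=\sigma hH_h[\sigma z]$. At every node, $z=\sigma v_h$ satisfies $g_\sigma\le z\le-g_{\bar\sigma}$ and
$$\mathcal L_\sigma z\ge h\gamma z\ \text{ if }z>g_\sigma,\qquad \mathcal L_\sigma z\le h\gamma z\ \text{ if }z<-g_{\bar\sigma}.\tag{3}$$

We assume that $G_+$ and $G_-$ are nonempty. The problem is called *regular* if $\Gamma_\sigma=\overline{G_\sigma}$ for both signs.

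For $0\le\delta<\delta_0:=\min\{q_0,-\min\ell\}$, the *problem with margin* $\delta$ has costs $\ell+\delta$ and $c+\delta$ and dynamics $f+\delta b$. Here $b$, with $|b|\le1$, is an additional disturbance. The rates $q_{\pm\mathbf e_i}$ become $q_{\pm\mathbf e_i}\pm\delta b_i/2$. We mark the objects of this problem with a superscript $\delta$. A function on $X$ has only countably many local extreme values, so all but countably many margins are regular.

### C. Problem Statement

Throughout, $h\to0$ along a sequence, and $\gamma=\gamma_h$ satisfies
$$\gamma_h\ge\gamma_0>0,\qquad h\gamma_h\to\kappa\in[0,\infty).\tag{4}$$
A fixed discount factor corresponds to $\kappa=0$.

**Problem 1.** Find the limit of the certified set $\{v_h<0\}$.

**Problem 2.** Find the values of $\kappa$ for which some sublevel set of $v_h$ converges to $\mathcal{RA}$.

## III. THE TWO-PHASE LIMIT

### A. Definition and Properties

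Applying $\mathcal L_\sigma$ to $e^{-p\cdot x/h}$ produces the Hamiltonians
$$\Lambda_+(x,p)=\min_u\max_d\sum_jq_j(e^{-p\cdot j}-1),\qquad \Lambda_-(x,p)=\max_u\min_d\sum_jq_j(e^{-p\cdot j}-1).$$
Their first-order parts are $H_+(x,p)=H(x,-p)$ and $H_-(x,p)=-H(x,p)$, so $H_{\bar\sigma}(x,p)=-H_\sigma(x,-p)$.

Each sum above is convex in $p$, vanishes at $p=0$, and is coercive by Assumption 1. Hence there are constants $R$, $L\ge L_f$ and $C_1$, uniform in $\delta$, such that
$$
\begin{aligned}
&\Lambda_\sigma(x,\theta p)\le\theta\Lambda_\sigma(x,p) &&\text{for }0\le\theta\le1,\\
&\Lambda_\sigma(x,p)\le\kappa\ \Longrightarrow\ |p|\le R,\\
&|\Lambda_\sigma(x,p)-\Lambda_\sigma(y,p')|\le L(|x-y||p|+|p-p'|) &&\text{for }|p|,|p'|\le2R,\\
&H_\sigma\le\Lambda_\sigma\ \text{everywhere},\quad \Lambda_\sigma\le H_\sigma+C_1|p|^2 &&\text{for }|p|\le1 .
\end{aligned}\tag{5}
$$
The constant $C_1$ does not depend on $\kappa$.

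**Definition 1** (Subsolution). A locally Lipschitz function $\phi$ on an open set is a *$\sigma$-subsolution* if $\Lambda_\sigma(x,p)\le\kappa$ for all $p$ in the superdifferential $D^+\phi(x)$. It is *strict* if, locally, there is $\rho>0$ with $\Lambda_\sigma(x,p)+\rho|p|\le\kappa$ for all such $p$.

We use two elementary properties.

- A subsolution is $R$-Lipschitz along every segment in its domain, by (5) and Rademacher's theorem.
- Constants are strict subsolutions. Both classes are closed under finite maxima and under $\phi\mapsto\chi\circ\phi$ with $\chi$ nondecreasing and 1-Lipschitz, hence under truncation. For smooth $\chi$ with $0<\chi'\le1$ this is the first line of (5). The general case follows by stability under uniform limits [17].

**Definition 2** (Arrival cost). For a compact set $A$ and $y\in A$, let
$$T^A_\sigma(y)=\sup\{\phi(y):\ \phi\text{ is a }\sigma\text{-subsolution near }A,\ \phi\le0\text{ on }A\cap\Gamma_\sigma\}.$$
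Define $\underline T^A_\sigma$ in the same way with strict subsolutions.

Both take values in $[0,\infty]$. One can think of $T_\sigma^A$ as the arrival time of a front that starts on $\Gamma_\sigma$ and is confined to $A$. For $\kappa>0$ the two versions coincide, because $\theta\phi$ is strict for $0<\theta<1$.

**Definition 3** (Territory). Write $A^*=X\setminus\operatorname{int}A$. A compact set $A$ disjoint from $\Gamma_{\bar\sigma}$ is a *$\sigma$-stronghold* if
$$T^A_\sigma(y)<\underline T^{A^*}_{\bar\sigma}(y)\qquad\text{for all }y\in\partial A\setminus G_\sigma.\tag{6}$$
The *territory* $\mathcal N_\sigma$ is the union of the interiors of all $\sigma$-strongholds. The *tie set* is $\mathcal Z=X\setminus(\mathcal N_+\cup\mathcal N_-)$.

Condition (6) says that the front inside $A$ reaches the boundary before the front outside does. The territories depend only on $\kappa$, the rates, and the signs of $\ell$ and $c$.

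### B. Hamilton-Jacobi Characterization of the Exponents

In this subsection the problem is regular. Define $a^h_\sigma=-h\log(\sigma v_h)$ at nodes where $\sigma v_h>0$, and $a^h_\sigma=\infty$ at all other points.

Every subsequence has a further subsequence along which both $a_\sigma^h$ epi-converge [18, Thm. 8.5]. That is, there are lower semicontinuous functions $a_\sigma$ such that $\liminf a^h_\sigma(x_h)\ge a_\sigma(x)$ whenever $x_h\to x$, and $a_\sigma^h(x_h)\to a_\sigma(x)$ for some $x_h\to x$. Fix such a subsequence. The bounds $g_\sigma\le\sigma v_h\le M$ and regularity give
$$a_\sigma\ge0,\qquad a_\sigma=0\text{ on }\Gamma_\sigma,\qquad a_{\bar\sigma}=\infty\text{ on }G_\sigma.\tag{7}$$

The first result says that a front cannot arrive earlier than the region it has already occupied permits.

**Proposition 1** (Lower Bound). Let $0\le t<\infty$ and $K=\{a_\sigma\le t\}$. If $\phi$ is a strict $\sigma$-subsolution near $K$ and $\phi\le0$ on $\Gamma_\sigma$, then $\phi\le a_\sigma$ on $K$.

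*Proof.* Take a compact neighborhood $N$ of $K$ in the domain of $\phi$. There is a finite $t'>t$ with $a_\sigma\ge t'$ outside $\operatorname{int}N$. It suffices to treat $\min\{\phi,t'\}$, so assume $\phi\le t'$. Let $\rho$ be a strictness constant on $N$.

Suppose $m=\max_N(\phi-a_\sigma)>0$. All maximizers lie in $\operatorname{int}N\setminus\Gamma_\sigma$. For $k>0$, let $(x_h,y_h)$ maximize
$$\phi(y)-a^h_\sigma(x)-k|x-y|^4$$
over nodes $x\in N$ and points $y\in N$. By epi-convergence, any subsequential limit $(x^k,y^k)$ satisfies
$$\phi(y^k)-a_\sigma(x^k)-k|x^k-y^k|^4\ge m.$$
As $k\to\infty$, it follows that $|x^k-y^k|\to0$ and that these points cluster only at maximizers of $\phi-a_\sigma$. Fix $k$ so large that both lie in $\operatorname{int}N\setminus\Gamma_\sigma$, in a common chart, with $L|x^k-y^k|<\rho/2$.

Put $r=|x_h-y_h|$ and $p=4kr^2(y_h-x_h)$. Maximality in $y$ gives $p\in D^+\phi(y_h)$. With $z=\sigma v_h$, maximality in $x$ and Taylor's formula give
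$$z(x_h+hj)\le z(x_h)\exp\big(-p\cdot j+Ch(r^2+h^2)\big).$$
This also holds at neighbors where $z\le0$. For small $h$ we have $z(x_h)>0>g_\sigma(x_h)$, so (3) and (5) yield
$$h\gamma_h\le\Lambda_\sigma(x_h,p)+C'h(r^2+h^2)\le\kappa-\tfrac\rho2|p|+C'h(r^2+h^2).$$

If $\kappa>0$, the outer inequality forces $p\to0$, and then the first gives $\kappa\le0$. If $\kappa=0$, then $|p|=4kr^3$ shows that the right side is at most $C''h^3$, contradicting $\gamma_h\ge\gamma_0$. ∎

The second result says that the exponentially larger phase excludes the other.

**Proposition 2** (Invasion). The set $O_\sigma=\{a_\sigma<a_{\bar\sigma}\}$ is open. On each of its compact subsets, $\sigma v_h>0$ for small $h$. Moreover, $a_{\bar\sigma}=\infty$ on $O_\sigma$, and $a_\sigma$ is a $\sigma$-subsolution there.

*Proof.* Let $x_0\in O_\sigma$ and choose $a_\sigma(x_0)<b<a_{\bar\sigma}(x_0)$. By (7), $x_0\notin\Gamma_{\bar\sigma}$. Write $z=\sigma v_h$. On a small cube about $x_0$, and for small $h$,
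$$-g_{\bar\sigma}\ge\mu>0\qquad\text{and}\qquad w:=z+e^{-b/h}>0 .$$

Consider a node $x$ whose stencil lies in the cube. If $z(x)\ge\mu$, then $w(x\pm h\mathbf e_i)\le(M+1)w(x)/\mu$. Otherwise (3) gives $\mathcal L_\sigma w(x)\le h\gamma_hw(x)$, and hence
$$q_0\,w(x\pm h\mathbf e_i)\le(\bar q+h\gamma_h)\,w(x).$$
Thus $-h\log w$ is Lipschitz on the nodes of a smaller cube, uniformly in $h$.

There are nodes $x_h\to x_0$ with $-h\log w(x_h)\le a_\sigma^h(x_h)\to a_\sigma(x_0)$. After shrinking the cube again, $w\ge e^{-b'/h}$ on it for some $b'<b$. Therefore $w/2\le z\le w$ for small $h$. Inside this cube, $z>0$ and $a_{\bar\sigma}=\infty$, and $a^h_\sigma$ converges uniformly on nodes to the Lipschitz function $a_\sigma$.

It remains to check the subsolution inequality at $x_0$. If $a_\sigma(x_0)=0$, then $D^+a_\sigma(x_0)\subseteq\{0\}$ and the inequality holds. Otherwise, let $a_\sigma-\psi$ have a strict local maximum at $x_0$, with $\psi\in C^1$. The functions $a^h_\sigma-\psi$ have local maxima over nodes at points $x_h\to x_0$, where $z(x_h)\to0$. There
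$$z(x_h+hj)\ge z(x_h)\exp(-D\psi(x_0)\cdot j+o(1)).$$
The second part of (3) gives $\Lambda_\sigma(x_0,D\psi(x_0))\le\kappa$. ∎

### C. Convergence of the Certified Set

**Theorem 1** (Limiting Sign). Let the problem be regular, and let Assumption 1 and (4) hold. On every compact subset of $\mathcal N_\sigma$, $\sigma v_h>0$ for all small $h$.

*Proof.* By compactness of epi-convergence and Proposition 2, it suffices to show that $A\subseteq O_\sigma$ for every $\sigma$-stronghold $A$ and every limit pair $(a_+,a_-)$. Let $t=\min_Aa_{\bar\sigma}\in[0,\infty]$.

For $0\le s<t$, the function $\min\{a_\sigma,s\}$ is a $\sigma$-subsolution on $O_\sigma$. It is constant near each point of $A\setminus O_\sigma$, since $a_\sigma\ge a_{\bar\sigma}>s$ at such a point. It also vanishes on $\Gamma_\sigma$. Hence
$$\min\{a_\sigma,t\}\le T^A_\sigma\quad\text{on }A.\tag{8}$$

Suppose $t<\infty$, and let $K=\{a_{\bar\sigma}\le t\}$. This set meets $A$ but misses $G_\sigma$ and $O_\sigma$. On $K\cap\partial A$ we therefore have $a_\sigma\ge t$, so (8) and (6) give $t<\underline T^{A^*}_{\bar\sigma}$. Taking a finite maximum, we obtain $s>t$ and a strict $\bar\sigma$-subsolution $\phi$ near $A^*$ with $\phi\le0$ on $\Gamma_{\bar\sigma}$ and $\phi>s$ on $K\cap\partial A$. If $K\cap\partial A$ is empty, take $\phi=0$.

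Define $\tilde\phi=\min\{\phi,s\}$ on $A^*$ and $\tilde\phi=s$ on $\operatorname{int}A$. This is a strict $\bar\sigma$-subsolution on $(X\setminus\partial A)\cup\{\phi>s\}$, which is a neighborhood of $K$. It is nonpositive on $\Gamma_{\bar\sigma}$. Proposition 1 gives $s=\tilde\phi\le a_{\bar\sigma}=t$ on $K\cap A$, a contradiction.

Thus $t=\infty$. The function $T^A_\sigma$ is finite on $\partial A$, since it vanishes on $G_\sigma$ and satisfies (6) elsewhere. It is then finite on all of $A$, by the Lipschitz bound along a segment to the nearest boundary point. Now (8) gives $a_\sigma<\infty=a_{\bar\sigma}$ on $A$. ∎

We next show that the two territories leave almost nothing undecided. Compare a problem with margin $\delta$ to a second, *primed*, problem with margin $\delta+\sigma\mu$, where $\mu>0$. We say that the primed problem *favors $\sigma$ by $\mu$*.

A margin $\delta$ adds $\pm\delta|\sinh p|$ to $\Lambda_\pm$, with $\sinh$ taken componentwise. Consequently
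$$g'_\sigma=g_\sigma+\mu,\quad g'_{\bar\sigma}=g_{\bar\sigma}-\mu,\quad\Lambda'_\sigma\ge\Lambda_\sigma+\mu|p|,\quad\Lambda'_{\bar\sigma}\le\Lambda_{\bar\sigma}-\mu|p|.\tag{9}$$
In this situation we fix $0<\varepsilon<\min\{1,P/6\}$ such that $6L\varepsilon\le\mu$ and $g_\pm$ vary by less than $\mu$ over distances up to $3\varepsilon$.

A unit vector $\nu$ is a *normal* to a closed set $K$ at $x$ if, for some small $r>0$, the closed ball of radius $r$ about $x+r\nu$ meets $K$ only at $x$.

**Lemma 1** (Barrier). Let the primed problem favor $\sigma$ by $\mu$. Let $K,F$ be closed, and suppose $H_\sigma(x,\nu)\ge0$ for every normal $\nu$ to $K$ at every $x\in K\setminus F$. For small $s>0$, the function
$$\psi=s\min\{\varepsilon,\ (2\varepsilon-\operatorname{dist}(\cdot,K))_+\}$$
is a strict $\bar\sigma$-subsolution of the primed problem on $\{\operatorname{dist}(\cdot,F)>2\varepsilon\}$.

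*Proof.* Consider the open set where $0<\operatorname{dist}(x,K)<\min\{3\varepsilon,\operatorname{dist}(x,F)\}$. Any supergradient of $-s\operatorname{dist}(\cdot,K)$ there equals $-s\nu$, where $\nu$ is a normal at a nearest point of $K$. That point is not in $F$. By (5) and (9),
$$\Lambda'_{\bar\sigma}(x,-s\nu)\le-sH_\sigma(x,\nu)+C_1s^2-\mu s\le s(3L\varepsilon+C_1s-\mu)\le-\mu s/4.$$
Truncation preserves strictness. At all other points of its domain, $\psi$ is locally constant. ∎

**Theorem 2** (Determinacy). Under Assumption 1, for every $\kappa\ge0$ and $0\le\delta_1<\delta_2<\delta_0$,
$$\mathcal N_-^{\delta_1}\cup\mathcal N_+^{\delta_2}=X .$$
In particular, the tie sets $\mathcal Z^\delta$ are pairwise disjoint.

*Proof.* Choose a regular margin in $(\delta_1,\delta_2)$, and a limit pair $(a_+,a_-)$ for it, for instance with $\gamma_h=1+\kappa/h$. We claim that if the primed problem favors $\sigma$, then
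$$S:=X\setminus O_{\bar\sigma}\subseteq\mathcal N'_\sigma .$$
Since $O_+$ and $O_-$ are disjoint, the claim for both signs proves the theorem.

By (7) and Proposition 2, $\Gamma_\sigma\subseteq\{a_\sigma<\infty\}\subseteq S\subseteq\{g_{\bar\sigma}\le0\}$. Put
$$A=\{\operatorname{dist}(\cdot,S)\le\varepsilon\}\cup\{\operatorname{dist}(\cdot,\Gamma_\sigma)\le3\varepsilon\}.$$
Then $S\subseteq\operatorname{int}A$, the set $A$ misses $\Gamma'_{\bar\sigma}$, and its second part lies in $G'_\sigma$. We verify (6) for the primed problem; all arrival costs below refer to that problem.

Let $y\in\partial A\setminus G'_\sigma$. Then $y=y_0+\zeta$, where $y_0$ is a nearest point of $S$ and $|\zeta|=\varepsilon$. The segment $(y_0,y]$ lies in $O_{\bar\sigma}$, so $a_{\bar\sigma}$ is $R$-Lipschitz on it. Hence
$$m:=a_\sigma(y_0)\le a_{\bar\sigma}(y_0)\le\lim_{\theta\uparrow1}a_{\bar\sigma}(y-\theta\zeta)<\infty.\tag{10}$$

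*Step 1: $T^A_\sigma(y)\le m$.* Let $\phi$ be admissible in the definition of $T_\sigma^A$. By (5), (9) and $L\varepsilon<\mu$, the translate $\phi(\cdot+\zeta)$ is a strict unprimed $\sigma$-subsolution near $S$. It is nonpositive on $\Gamma_\sigma$, because $\Gamma_\sigma+\zeta\subseteq A\cap G'_\sigma$. Proposition 1 with $t=m$ gives $\phi(y)\le m$.

*Step 2: $\underline T^{A^*}_{\bar\sigma}(y)\ge(1+\varepsilon)m$.* For $0<\theta<1$ we have $A^*-\theta\zeta\subseteq O_{\bar\sigma}$. So $\phi_\theta=(1+\varepsilon)a_{\bar\sigma}(\cdot-\theta\zeta)$ is locally Lipschitz near $A^*$, and it vanishes on $\Gamma'_{\bar\sigma}$. By Proposition 2, (5) and (9), its supergradients satisfy
$$\Lambda'_{\bar\sigma}(x,p)\le\kappa+(2L\varepsilon-\mu)|p|.$$
Thus $\phi_\theta$ is strict. Let $\theta\uparrow1$ and use (10).

These steps prove (6) if $m>0$.

*Step 3: if $m=0$, then $\underline T^{A^*}_{\bar\sigma}(y)>0$.* Let $K=\{a_\sigma=0\}$, which contains $y_0$. We check the hypothesis of Lemma 1 with $F=\Gamma_\sigma$.

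Suppose $H_\sigma(x_0,\nu)<0$ for a normal at $x_0\in K\setminus\Gamma_\sigma$, whose ball has center $x_1$ and radius $r$. Consider
$$\phi=s\,(r+\eta-|x-x_1|)_+ .$$
By (5), for small $s$ this is a strict $\sigma$-subsolution on a neighborhood of $x_0$ that misses $\Gamma_\sigma$ and does not depend on $\eta>0$. It is zero on $\{|x-x_1|>r+\eta\}$. For small $\eta$, these two open sets cover $K$, and $\phi=0$ on $\Gamma_\sigma$. Proposition 1 then gives $s\eta=\phi(x_0)\le0$, which is false.

So Lemma 1 applies. Its function $\psi$ is a strict primed $\bar\sigma$-subsolution near $A^*$, vanishes on $\Gamma'_{\bar\sigma}$, and has $\psi(y)=s\varepsilon>0$.

Hence $A$ is a primed $\sigma$-stronghold, which proves the claim. ∎

**Corollary 1** (Limit of the Certified Set). Fix $\kappa\ge0$ and let Assumption 1 hold. For all but countably many $\delta\in[0,\delta_0)$, and for every sequence satisfying (4),
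$$\operatorname{vol}\big(\{v_h^\delta<0\}\ \triangle\ \mathcal N^\delta_-\big)\to0 .$$

*Proof.* Only countably many of the disjoint closed sets $\mathcal Z^\delta$ have positive volume. For every other regular margin, Theorem 1 gives convergence of the indicator functions almost everywhere. ∎

This answers Problem 1. In particular, for these margins and $\kappa=0$, every fixed discount factor gives the same limit.

## IV. IMPACT OF THE DISCOUNT FACTOR

### A. Comparison with the Exact Value Function

Fix a reference discount factor $\beta>\max\{L_f,\gamma_0\}$.

**Proposition 3** (Where the Sign Is Correct). Under Assumption 1, there is a constant $C$, independent of $\kappa$, such that
$$\{\sigma V_\beta>\eta\}\subseteq\mathcal N_\sigma\qquad\text{whenever }0<\eta<M\text{ and }\eta^2>C\kappa\log(M/\eta).$$

*Proof.* Let $Z=\sigma V_\beta$. By (1), $g_\sigma\le Z\le-g_{\bar\sigma}$, and
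$$H_\sigma(x,-p)\ge\beta Z(x)\quad\text{for }p\in D^+Z(x),\text{ wherever }Z>g_\sigma.\tag{11}$$
The set $A=\{Z\ge\eta\}\cup\{g_\sigma\ge\eta/4\}$ misses $\Gamma_{\bar\sigma}$. Let $y\in\partial A\setminus G_\sigma$, so that $Z(y)=\eta$.

Where $g_\sigma<\eta/3<Z$, (5) and (11) give
$$\Lambda_{\bar\sigma}(x,sp)\le-s\beta\eta/3+C_1s^2|p|^2\le-s\beta\eta/6$$
for $p\in D^+Z(x)$. Here $s=c_1\eta$, and $c_1>0$ depends only on $\beta$, $C_1$, $M$ and the Lipschitz constant of $Z$. So $s(Z-\eta/2)_+$ is a strict $\bar\sigma$-subsolution on $\{g_\sigma<\eta/3\}\supseteq A^*$. It vanishes on $\Gamma_{\bar\sigma}$, and therefore $\underline T_{\bar\sigma}^{A^*}(y)\ge c_1\eta^2/2$.

Now let $\phi$ be admissible for $T^A_\sigma$, and let $\epsilon>0$. Choose $0<\eta'<\eta$ so that $\phi$ is defined near $\{Z\ge\eta'\}$ and $\phi\le\epsilon$ on $\{Z\ge\eta'\}\cap\Gamma_\sigma$. Put
$$w=(\kappa+\epsilon)\beta^{-1}\log(M/Z),$$
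and let $t'$ be the value of $w$ where $Z=\eta'$.

On $\{Z>\eta'\}\setminus\Gamma_\sigma$, inequality (11) makes $w$ a viscosity supersolution of $H_\sigma=\kappa+\epsilon$. The function $\min\{\phi-\epsilon,t'\}$ is a subsolution of $H_\sigma=\kappa$ there, and is at most $w$ on the boundary. The comparison principle with a strict gap [17, Ch. II] extends this inequality to $\{Z\ge\eta'\}$. Since $w(y)<t'$, we get $\phi(y)\le\epsilon+w(y)$.

Thus $T^A_\sigma(y)\le\kappa\beta^{-1}\log(M/\eta)$, and (6) holds with $C=2/(c_1\beta)$. ∎

For $\kappa=0$, the territories can therefore disagree with the exact sign only on $\{V_\beta=0\}$. For small $\kappa>0$, they can disagree only where $|V_\beta|=O(\sqrt{\kappa\log(1/\kappa)})$.

### B. Recovery of the RA Set

**Theorem 3** (Recovery by Thresholding). Let Assumption 1 hold, and suppose $\gamma_h\ge\gamma_0$, $\tau_h\to\infty$ and $h\gamma_h\tau_h\to0$. For a regular margin $\delta$, put
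$$\mathcal R^\delta_h=\{v^\delta_h<-e^{-\gamma_h\tau_h}\}.$$

1. Every compact subset of $\mathcal{RA}^\delta$ lies in $\mathcal R^\delta_h$ for small $h$.
2. If $0\le\delta_1<\delta$, then $\mathcal R^\delta_h\subseteq\mathcal{RA}^{\delta_1}$ for small $h$.

Consequently, $\operatorname{vol}(\mathcal R_h^\delta\,\triangle\,\mathcal{RA}^\delta)\to0$ for all but countably many $\delta$.

Whenever $h\gamma_h\to0$, one may take $\tau_h=(h\gamma_h)^{-1/2}$, which gives the threshold $-\exp(-\sqrt{\gamma_h/h})$.

*Proof.* Here $\kappa=0$.

1\) Drop the superscript. Let $Z=-V_\beta$ and $0<\eta<1$. By Proposition 3 and Theorem 1, $z=-v_h>0$ on $K=\{Z\ge\eta\}$ for small $h$. Put $w=z^{\gamma_0/\gamma_h}$. By concavity and (3),
$$\mathcal L_-w\le h\gamma_0w\le h\beta w$$
at nodes whose stencil lies in $K$ and where $z<-g_+$.

Let $-Z_h$ be the grid solution with discount factor $\beta$, so that $Z_h\to Z$ uniformly. Suppose that
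$$\frac\eta M(Z_h-2\eta)-w$$
has a positive maximum over the nodes of $K$, at a node $x$. Then $Z_h(x)>2\eta$, so the stencil of $x$ lies in $K$ for small $h$. Also $w(x)<\eta<1$, so $z(x)\le w(x)<Z_h(x)$. Hence $z(x)<-g_+(x)$ and $Z_h(x)>g_-(x)$. Maximality and (3) give, at $x$,
$$\frac\eta M\,h\beta Z_h\le\frac\eta M\,\mathcal L_-Z_h\le\mathcal L_-w\le h\beta w .$$
This contradicts positivity of the maximum.

On $\{Z\ge4\eta\}$ we therefore have $z\ge(\eta^2/M)^{\gamma_h/\gamma_0}$. This exceeds $e^{-\gamma_h\tau_h}$ for small $h$.

2\) Regard margin $\delta_1$ as unprimed and margin $\delta$ as primed, so that the primed problem favors $+$. Let $K=X\setminus\mathcal{RA}$.

Suppose that a normal $\nu$ at $x\in K\setminus\Gamma_+$ has $H_+(x,\nu)<0$. Then some constant control satisfies $\nu\cdot f(x,u,d)>0$ for all $d$. In a short fixed time it takes $x$, within a compact subset of $\mathcal C$, into a compact subset of the open ball associated with $\nu$. That ball lies in $\mathcal{RA}$, so the DPP gives $V_\beta(x)<0$, a contradiction.

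Lemma 1 thus applies with $\sigma=+$ and $F=\Gamma_+$. Its function $\psi$ is a strict primed $(-)$-subsolution near $X\setminus G'_+$. It vanishes on $\Gamma'_-$ and is positive on $K$. By (7) and Proposition 1, $\{a'_-=0\}$ misses $K$ for every primed limit pair.

If $\mathcal R_h^\delta$ met $K$ along a subsequence, there would be nodes approaching $K$ at which $-h\log(-v_h^\delta)\le h\gamma_h\tau_h\to0$. This would produce a zero of some $a'_-$ in $K$, which is impossible.

Finally, $\operatorname{vol}(\mathcal{RA}^\delta)$ is monotone in $\delta$. The last assertion follows at each regular $\delta>0$ where this volume is continuous. ∎

**Remark 1** (Stopping rule). Iterate (2) from $\ell$. After $N$ sweeps the error is at most $2Me^{-\gamma_hN\Delta t}$. If $N\Delta t\ge2\tau_h$, this is below $\frac12e^{-\gamma_h\tau_h}$ for small $h$. The thresholded iterate then lies between the sets of Theorem 3 for $\tau_h\pm\gamma_h^{-1}\log2$, so $O(\tau_h/h)$ sweeps suffice. Conversely, negative values spread by at most one stencil width per sweep. Certifying a state at positive distance from the target thus takes at least a constant times $1/h$ sweeps, however large $\gamma$ is.

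## V. EXAMPLES

Both examples use the Lax–Friedrichs scheme with coefficient $\alpha>1$.

### A. Boundary Blow-Up

Take the one-dimensional problem of [1] on a circle of length 6: $\dot x=u$, $|u|\le1$, $\ell=|x|-1$ and $c=|x|-2$. Then $\mathcal{RA}=(-2,2)$ and
$$\Lambda_\pm(p)=\alpha(\cosh p-1)\mp|\sinh p| .$$
We have $\Lambda_\pm(p)\le\kappa$ exactly when $|p|\le p_\pm$, where
$$p_\pm=\log\frac{\alpha+\kappa+\sqrt{1+2\alpha\kappa+\kappa^2}}{\alpha\mp1}.$$

Subsolutions have slope at most $p_\pm$ in absolute value, and all smaller slopes are strict. So, for $1<r<2$, the interval $[-r,r]$ is a $(-)$-stronghold if $p_-(r-1)<p_+(2-r)$. Under the opposite strict inequality, $\{|x|\ge r\}$ is a $(+)$-stronghold. By Theorem 1, the certified set converges to
$$\Big\{|x|<2-\frac{p_-}{p_-+p_+}\Big\}.$$

For every $\kappa>0$, a band of winning states next to $\pm2$ is lost. This is the kind of error reported in [1]. The width of the band is asymptotic to $\kappa/\log\frac{\alpha+1}{\alpha-1}$ as $\kappa\to0$, and tends to $1/2$ as $\kappa\to\infty$.

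### B. False Certificates at a Fixed Discount Factor

On $\mathbb R/2\pi\mathbb Z$, let $\dot x=-\sin x$, $\mathcal T=(1,2)$ and $\mathcal C=(-2,3)$, with $\ell$ and $c$ the signed distances. Then $\mathcal{RA}=(1,3)$. Take $\kappa=0$ and define the even function
$$W(x)=\int_0^x2\operatorname{artanh}\Big(\frac{\sin s}\alpha\Big)ds .$$
For either sign, $\Lambda_\sigma(x,p)\le0$ exactly when $p$ lies between $0$ and $-W'(x)$. The slope $-\theta W'$, with $0<\theta<1$, is strict wherever $\sin x\ne0$. Define $x_*\in(-2,0)$ by $W(x_*)=W(2)-W(1)$.

For $A=[r,r']$ with $x_*<r<0$ and $2<r'<3$, integrating these slopes gives
$$T^A_-(r)\le W(1)<W(2)-W(r)\le\underline T^{A^*}_+(r),\qquad T^A_-(r')=0<\underline T^{A^*}_+(r').$$

Now take $A=[r',2\pi+r]$ with $3<r'<4$ and $-2<r<x_*$. Its endpoint $r'$ lies in $G_+$, and
$$T^A_+(r)\le W(2)-W(r)<W(1)\le\underline T_-^{A^*}(r).$$
For the last bound, use $\theta(W(1)-W(x))$ on $[\epsilon,1]$, extended by constants, and let $\theta\uparrow1$ and $\epsilon\downarrow0$.

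Thus, for every fixed $\gamma$, the certified set converges to $(x_*,3)$. It contains a neighborhood of the stable equilibrium $0$, from which the target is never reached.

The same problem shows that the range of discount factors in Theorem 3 is sharp.

**Proposition 4** (No Threshold for $\kappa>0$). In this problem, let $\kappa>0$ and $0\le\delta<\min\{\delta_0,0.1\}$. There are no thresholds $\theta_h$ for which $\{v^\delta_h<\theta_h\}$ converges in measure to $\mathcal{RA}^\delta$.

*Proof.* Since $\kappa>0$, the function $s\operatorname{dist}(\cdot,\Gamma^\delta_{\bar\sigma})$ is a strict $\bar\sigma$-subsolution for small $s$. On the closed $\epsilon$-neighborhood $A$ of $\Gamma^\delta_\sigma$ we have $T_\sigma^A\le R\epsilon$. The sets $\Gamma^\delta_\pm$ are disjoint, so $A$ is a $\sigma$-stronghold for small $\epsilon$.

Here $\mathcal{RA}^\delta=(1+\delta,3-\delta)$. By Theorem 1, for small $h$, $v_h^\delta$ is negative on a fixed interval of non-winning states just below $1+\delta$. It is positive on a fixed interval of winning states just below $3-\delta$. Every threshold misclassifies one of the two intervals. ∎

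### C. Other Monotone Schemes

False certificates cannot be removed by giving up Assumption 1, for example by upwinding. For this statement we work on the whole lattice $h\mathbb Z^2$.

**Proposition 5** (Fixed Stencils). Let $\dot x=b$, where $b\in\mathbb R^2$ has irrational slope. Let $J$ be finite and
$$H_h[v](x)=\mathcal G\Big(\big(\tfrac{v(x+hj)-v(x)}h\big)_{j\in J}\Big),$$
where $\mathcal G$ is Lipschitz, nondecreasing in each argument, and satisfies $\mathcal G((p\cdot j)_j)=p\cdot b$ for all $p$. There is an unconstrained problem whose RA set is a half-plane, but whose grid solution is negative at every node, for all $h,\gamma>0$.

*Proof.* No $j\in J$ is parallel to $b$. Perturbing a vector orthogonal to $b$ therefore gives $p,p'$ with $p\cdot b>0>p'\cdot b$, such that $p\cdot j$ and $p'\cdot j$ have the same nonzero sign for each $j$. Take $\ell=\tanh(p\cdot x)$ and $c=-1$. Then $\mathcal{RA}=\{p\cdot x<0\}$.

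For small $\Delta t$, (2) is a monotone contraction on bounded functions with $B[0]\le0$. Hence $v_h\le0$. Let $m=\min_j|p\cdot j|$. We show by induction on $k$ that $v_h<0$ at all nodes with $p\cdot x<kmh$. For $k=0$ this follows from $v_h\le\ell$.

Suppose $p\cdot x<(k+1)mh$ and $v_h(x)=0$. The difference quotients at $x$ are nonpositive, and they are negative whenever $p\cdot j<0$. For small $\epsilon>0$ they are thus bounded above by $\epsilon\,p'\cdot j$. Hence $H_h[v_h](x)\le\epsilon\,p'\cdot b<0$. But $v_h(x)>c$ requires $H_h[v_h](x)\ge\gamma v_h(x)=0$, a contradiction. ∎

## VI. CONCLUSIONS

For strictly dissipative monotone schemes, and outside countably many robustness margins, we identified the limit of the set certified by discounted reachability. It is the territory of one of two competing fronts, and it depends on the discount factor only through $\kappa=\lim\gamma h$. It can differ from the RA set for every $\kappa\ge0$. An explicit threshold recovers the RA set when $\kappa=0$, while no threshold does so in general when $\kappa>0$. The limit theorem concerns exact arithmetic and does not cover degenerate monotone schemes or non-monotone high-order schemes. Identifying the limit for those remains open.
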